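\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{On the Smallest Null Variance of Weighted Kendall Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By giving larger weights to neighboring concomitants, Stepanov (2025b) lowered the variance of Kendall's coefficient under independence from about $4/(9n)$ to about $1/(4n)$. We find how far arbitrary non-random weights can lower this variance if the coefficient must have a non-negative mean for positively dependent variables. For quadrant dependence, and also for association, the minimum is exactly $(n^2+2n-7)/(4n(n-1)(n-2))$, $n\ge3$, so the constant $1/4$ cannot be improved. For left-tail decreasing distributions the minimum is asymptotic to $1/(12n)$. For regression dependence and likelihood ratio dependence it has exact order $n^{-5/3}$. For densities totally positive of order three it equals $2/(n(n-1))$. We also find the sharp asymptotics of the minimum over non-negative weights.
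\end{abstract}

\section{Introduction}
Let $(X_1,Y_1),\ldots,(X_n,Y_n)$, $n\ge 3$, be independent copies of a vector $(X,Y)$ with distribution function $F$, survival function $\bar F$ and continuous marginal distribution functions $H$ and $G$. Arrange the sample so that $X_{(1)}<\ldots<X_{(n)}$, and denote by $Y_{[i]}$ the concomitant of $X_{(i)}$, that is, the $Y$-value observed with it. Put
$$
s_{ji}=\sgn(Y_{[i]}-Y_{[j]}).
$$
Kendall's coefficient $\tau_n$ is the plain average of the signs $s_{ji}$, $j<i$. Spearman's coefficient $\rho_{n,S}$ is their average with weights proportional to $i-j$; see Durbin and Stuart (1951). General weights were considered, among others, by Sievers (1978) in regression and by Shieh (1998) for comparing rankings.

Stepanov (2025b) suggested weights that decrease with the distance $i-j$. His coefficient can be written as
$$
r_n=\frac{6}{n(n-1)(2n-1)}\sum_{j<i}(n-i+j)s_{ji}.
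$$
It estimates the quantity
$$
r=6E[F(X,Y)-H(X)G(Y)]=\frac{3\tau-\rho_S}{2},
$$
proposed as a correlation coefficient in Stepanov (2025a). Here $\tau$ and $\rho_S$ are the theoretical Kendall and Spearman coefficients. The same combination occurs in Bergsma and Dassios (2026). The case for $r_n$ rests on its small variance when the dependence is not strong. Under independence, the variances of $\rho_{n,S}$, $\tau_n$ and $r_n$ are asymptotic to $1/n$, $4/(9n)$ and $1/(4n)$. The weights $n-i+j$ were chosen heuristically, and it is natural to ask whether other weights do better.

Different weights estimate different quantities, so a comparison of variances needs some guarantee that the coefficient still measures correlation. We ask only for the correct sign: the mean should be non-negative whenever $X$ and $Y$ are positively dependent. Lehmann (1966) showed that $\tau$ and $\rho_S$ are non-negative when $F\ge HG$, and for $r$ this is clear from the definition. There are several classical notions of positive dependence, and the answer turns out to depend strongly on which one is used.

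The closest optimality result known to us is due to Koike and Hofert (2020). They compared correlations of transformed uniform margins by their asymptotic variances, with the margins known, and found Blomqvist's coefficient to be optimal. All estimators in that class have asymptotic variance $1/n$ under independence, and $r_n$ does not belong to it. We know of no earlier lower bound for weighted Kendall coefficients under a sign requirement.

In Section~2 we state the results and discuss three examples. The main one, Theorem~\ref{t1}, shows that for quadrant dependence the unique best weights are proportional to $n-1-i+j$, so that Stepanov's choice is asymptotically optimal. The other theorems show how much is gained when the sign is required on smaller classes. The proofs are collected in Section~3 (Appendix).

\section{Weighted Coefficients, Results and Examples}

\noindent{\bf Weighted Kendall Coefficients}\ For an array $w=(w_{ji})_{1\le j<i\le n}$ of real numbers, let
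$$
S_w=\sum_{j<i}w_{ji}s_{ji}.
$$
We call $w$ a {\it weighting} if $\sum_{j<i}w_{ji}=1$. This means that $S_w=1$ on increasing samples and $S_w=-1$ on decreasing ones. The weights may be negative and may depend on $i$, $j$ and $n$ in any way.

We use the following classes of absolutely continuous distributions.
\begin{itemize}
\item $\mathcal Q$ (positive quadrant dependence): $F(x,y)\ge H(x)G(y)$ for all $x,y$.
\item $\mathcal A$ (association): any two bounded measurable coordinatewise non-decreasing functions of $(X,Y)$ have non-negative covariance.
\item $\mathcal L$ (left-tail decreasing): $P(Y\le y\mid X\le x)$ is non-increasing in $x$ for every $y$.
\item $\mathcal R$ (regression dependence): $P(Y\le y\mid X=x)$ is non-increasing in $x$ for every $y$.
\item $\mathcal T_k$, $k=2,3$ (total positivity of order $k$): there is a density $f$ such that $\det[f(x_a,y_b)]_{a,b=1}^m\ge0$ whenever $m\le k$, $x_1<\ldots<x_m$ and $y_1<\ldots<y_m$. The case $k=2$ is likelihood ratio dependence.
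\end{itemize}
By Lehmann (1966) and Esary and Proschan (1972),
$$
\mathcal T_3\subset\mathcal T_2\subset\mathcal R\subset\mathcal L\subset\mathcal A\subset\mathcal Q.
$$
We say that a weighting $w$ {\it respects} a class $\mathcal F$ if $E_FS_w\ge0$ for all $F\in\mathcal F$. Write $\Var_0$ for the null variance, that is, the variance when $X$ and $Y$ are independent, and define
$$
v_n(\mathcal F)=\inf\{\Var_0(S_w):\ w\mbox{ is a weighting that respects }\mathcal F\}.
$$

\subsection{Results}

\begin{theorem}\label{t1}
For every $n\ge3$,
$$
v_n(\mathcal Q)=v_n(\mathcal A)=\frac{n^2+2n-7}{4n(n-1)(n-2)}.
$$
In both cases the minimum is attained only by
$$
r_n^*=\frac{3}{n(n-1)(n-2)}\sum_{j<i}(n-1-i+j)s_{ji},
$$
which is an unbiased estimator of $r$. Moreover, for every weighting $w$ there is $F\in\mathcal A$ such that
\begin{equation}\label{neg}
E_FS_w<\frac{2\sqrt{n\Var_0(S_w)}-1}{3}.
\end{equation}
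\end{theorem}

Thus, if the null variance is $o(1/n)$, the mean is at most $-1/3+o(1)$ for suitable associated distributions. At the next class in the chain the constant drops by a factor of three.

\begin{theorem}\label{t2}
For every $n\ge3$ we have $v_n(\mathcal L)\ge 1/(12n)$, and $nv_n(\mathcal L)\to1/12$ as $n\to\infty$.
\end{theorem}

For the remaining classes the order changes.

\begin{theorem}\label{t3}
As $n\to\infty$,
$$
\frac4{21}\,n^{-5/3}\le v_n(\mathcal T_2)\le v_n(\mathcal R)\le\Big(\frac5{18}+o(1)\Big)\Big(\frac2n\Big)^{5/3},
$$
and the first two inequalities hold for every $n\ge3$. Further, for every $n\ge3$,
$$
v_n(\mathcal T_3)=\frac{2}{n(n-1)}.
$$
The last value is also the minimum of $\Var_0(S_w)$ over all weightings. It is attained only by the weights proportional to $n+1-2(i-j)$.
\end{theorem}

Every non-negative weighting respects $\mathcal R$. For such weightings we obtain sharp constants, both in general and when the weights depend only on the distance, as in $r_n$.

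\begin{theorem}\label{t4}
Let $n\to\infty$.

{\rm (a)} The minimum of $\Var_0(S_w)$ over all non-negative weightings is asymptotic to $\frac5{18}(2/n)^{5/3}$.

{\rm (b)} The minimum over non-negative weightings that depend only on $i-j$ is asymptotic to $\frac{\sqrt2}{3}n^{-3/2}$. It is attained asymptotically by the weights proportional to $(1-\sqrt{2/n})^{i-j}$.
\end{theorem}

\begin{remark}
For $\mathcal R$ and $\mathcal T_2$ we determine the order of $v_n$, but not the constant. All the minima refer to the variance under independence. Example~2.3 carries the lower bounds over to one family of dependent distributions, with a loss in the constant.
\end{remark}

\subsection{Examples}

\noindent{\bf Example~2.1}\ The coefficient $r_n$ is a convex combination of $r_n^*$ and $\tau_n$, so its weights respect $\mathcal Q$. Formulas (\ref{cov}) and (\ref{lin}) below give
$$
\Var_0(r_n)=\frac{n^2+4n-3}{(n-1)(2n-1)^2}=\Big(1+\frac1n+O\Big(\frac1{n^2}\Big)\Big)v_n(\mathcal Q).
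$$
Table~2.1 shows how little room is left.

\begin{table}[ht]
\begin{center}
{\em Table~2.1 Values of $n\Var_0$, computed from the exact formulas.}

\vspace*{1ex}
\begin{tabular}{|ccccc|}
\hline
 & weights proportional to & $n=10$ & $n=100$ & $n=1000$\\ \hline
$\rho_{n,S}$ & $i-j$ & 1.1111 & 1.0101 & 1.0010\\ \hline
$\tau_n$ & $1$ & 0.6173 & 0.4602 & 0.4460\\ \hline
$r_n$ & $n-i+j$ & 0.4217 & 0.2652 & 0.2515\\ \hline
$r_n^*$ & $n-1-i+j$ & 0.3924 & 0.2627 & 0.2513\\ \hline
\end{tabular}
\end{center}
\end{table}

\noindent{\bf Example~2.2}\ The lower bound in Theorem~\ref{t1} comes from the copulas
\begin{equation}\label{Ca}
C_a(u,v)=\max\{uv,\ \min(u,a)+\min(v,a)-a\}\qquad(0<a<1).
\end{equation}
They are associated, yet two observations with close $X$-values tend to be discordant. Take, for instance, the geometric weights of Theorem~\ref{t4}(b). If a pair $j<i$ is drawn according to these weights, then $j/n$ is asymptotically uniform and $(i-j)/n\to0$ in probability. By (\ref{mean}) and (\ref{Da}) below and bounded convergence,
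$$
E_{C_a}S_w\to-\int_0^a\frac{(1-a)^2}{(1-u)^2}\,du-\int_a^1\frac{a^2}{u^2}\,du=-2a(1-a).
$$
For $a=1/2$ the limit is $-1/2$, although $X$ and $Y$ always fall on the same side of their medians.

\medskip
\noindent{\bf Example~2.3}\ Stepanov (2025b) tested $r_n$ on the Farlie--Gumbel--Morgenstern, normal and Pareto families. For the first of them, $F_t(x,y)=xy+txy(1-x)(1-y)$ on $[0,1]^2$, Proposition~\ref{p4} gives
$$
\Var_{F_t}(S_w)\ge(1-|t|)^2\Var_0(S_w).
$$
So every weighting that respects $\mathcal A$ has variance at least $(1-|t|)^2/(4n)$ throughout this family.

The positively dependent members of all three families belong to $\mathcal T_3$. For $F_t$ with $t\ge0$, the minors of the density of order two are non-negative and those of order three vanish. For the other two families one uses the total positivity of the kernels $e^{cxy}$ and $(1+x+y)^{-c}$, $c>0$; see Karlin (1968). Hence even the coefficient with null variance $2/(n(n-1))$ has the correct sign on them, and these families cannot reveal the barrier $1/(4n)$.

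\medskip
{\bf Conclusion}\ Among weighted Kendall coefficients with a non-negative mean for all associated distributions, $r_n^*$ has the smallest null variance, and $r_n$ misses it by a factor $1+O(1/n)$. A real gain requires giving up the correct sign for some associated distributions. If the sign is kept on $\mathcal L$, the best null variance is asymptotic to $1/(12n)$. It is of order $n^{-5/3}$ for $\mathcal R$ and $\mathcal T_2$, and it equals $2/(n(n-1))$ for $\mathcal T_3$.

\section{Appendix}

Put $U=H(X)$, and let $U_{(1)}<\ldots<U_{(n)}$ be the corresponding uniform order statistics. For an independent copy $(U',Y')$ of $(U,Y)$ and $u<u'$, let
$$
\Delta(u,u')=E[\sgn(Y'-Y)\mid U=u,\ U'=u'].
$$
Given the $X$-sample, the concomitants are independent, and $Y_{[i]}$ has the conditional law of $Y$ at $X=X_{(i)}$; see Bhattacharya (1974). Therefore
\begin{equation}\label{mean}
ES_w=\sum_{j<i}w_{ji}\,E\Delta(U_{(j)},U_{(i)}).
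\end{equation}
If $F\in\mathcal R$, then $\Delta\ge0$. This is why non-negative weightings respect $\mathcal R$.

For any array $w$, let
$$
d_i(w)=\sum_{j<i}w_{ji}-\sum_{k>i}w_{ik}\qquad(1\le i\le n).
$$
Then, for all real $p_1,\ldots,p_n$,
\begin{equation}\label{parts}
\sum_{j<i}w_{ji}(p_i-p_j)=\sum_id_i(w)p_i.
\end{equation}
Direct summation also shows that
\begin{equation}\label{lin}
w_{ji}=\alpha+\beta(i-j)\quad\Longrightarrow\quad d_i(w)=(2\alpha+n\beta)\Big(i-\frac{n+1}2\Big).
\end{equation}
The first part of the next proposition is a standard use of the projection method of Hoeffding (1948); compare Sievers (1978).

\begin{proposition}\label{p1}
For any real arrays $w,w'$,
\begin{equation}\label{cov}
3\Cov_0(S_w,S_{w'})=\sum_{j<i}w_{ji}w'_{ji}+\sum_id_i(w)d_i(w').
\end{equation}
If real numbers $p_i$ and $q_{ji}$ satisfy $\sum_{j<i}w_{ji}(p_i-p_j+q_{ji})\ge1$, then
\begin{equation}\label{dual}
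\Var_0(S_w)\ge\frac1{3\big(\sum_ip_i^2+\sum_{j<i}q_{ji}^2\big)}.
\end{equation}
\end{proposition}

\begin{proof}
Under independence the variables $V_i=G(Y_{[i]})$ are independent and uniform. Write $s_{ji}=2(V_i-V_j)+e_{ji}$. Then $E(e_{ji}\mid V_i)=E(e_{ji}\mid V_j)=0$. So the $e_{ji}$, $j<i$, are uncorrelated with each other and with all $V_m$, and $\Var(e_{ji})=1-2/3=1/3$. By (\ref{parts}),
$$
S_w=2\sum_id_i(w)V_i+\sum_{j<i}w_{ji}e_{ji},
$$
which gives (\ref{cov}). The bound (\ref{dual}) follows from (\ref{parts}), (\ref{cov}) and the Cauchy--Schwarz inequality.
\end{proof}

The lower bounds for $\mathcal A$, $\mathcal L$ and $\mathcal T_2$ share one idea. We integrate $\Delta$ over a family of positively dependent laws, chosen so that the integral plus $1$ has the form $p(u')-p(u)$, exactly or up to a term concentrated near the diagonal.

\subsection*{Proof of Theorem~\ref{t1}}
Let $U,Z$ be independent and uniform on $(0,1)$. For $0<a<1$ put
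\begin{equation}\label{V}
V=\begin{cases}\min\Big\{Z,\dfrac{a-U}{1-U}\Big\},&U<a,\\[2ex] \max\Big\{Z,\dfrac aU\Big\},&U\ge a.\end{cases}
\end{equation}
Integrating over $U$, we find that $P(U\le u,V\le v)$ equals $\max(uv,u+v-a)$ on $[0,a]^2$, equals $\max(uv,a)$ on $[a,1]^2$, and equals $\min(u,v)$ on the rest of the unit square. So $(U,V)$ has the distribution function $C_a$ from (\ref{Ca}). It is also clear from (\ref{V}) that $(1-U,1-V)$ has the distribution function $C_{1-a}$. We need two propositions.

\begin{proposition}\label{p2}
The vector $(U,V)$ is associated.
\end{proposition}

\begin{proof}
Let $\mu$ be the law of $(U,V)$. It is enough to show that $\mu(A\cap B)\ge\mu(A)\mu(B)$ for all increasing Borel sets $A,B\subset\mathbb R^2$. The law $\mu$ is carried by the squares $K_0=(0,a)^2$ and $K_1=(a,1)^2$. An increasing set that meets $K_0$ contains $K_1$.

If exactly one of $A,B$ meets $K_0$, the sets are nested up to a $\mu$-null set, and the inequality is obvious.

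Suppose that neither meets $K_0$. Take a Poisson process on $(a,1)$ with intensity $dx/x$. Let $U^*$ be its largest point, and let $V^*$ be $a$ divided by its smallest point. If there are no points, put $U^*=V^*=0$. For $u,v\in[a,1]$, the event $\{U^*\le u,V^*\le v\}$ says that there are no points in $(a,a/v)\cup(u,1)$. Its probability is $uv$ if $a/v\le u$, and $a$ otherwise. Hence the law of $(U^*,V^*)$ agrees with $\mu$ on $K_1$ and puts its remaining mass at the origin, which lies in neither $A$ nor $B$. Adding points to the process cannot decrease $U^*$ or $V^*$. The Harris--FKG inequality states that two bounded increasing functions of a Poisson process have non-negative covariance; see Last and Penrose (2017, Chapter~20). Applied to the indicators of $\{(U^*,V^*)\in A\}$ and $\{(U^*,V^*)\in B\}$, it gives the claim.

Finally, suppose that both sets meet $K_0$. Their complements are decreasing sets that miss $K_1$, and passing to complements does not change the covariance of the indicators. The map $(u,v)\mapsto(1-u,1-v)$ reduces this case to the previous one, with $1-a$ in place of $a$.
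\end{proof}

\begin{proposition}\label{p3}
For a weighting $w$, put $\ell(w)=\sum_{j<i}(i-j)w_{ji}$. Then
$$
\int_0^1E_{C_a}S_w\,da=\frac13\Big(\frac{4\ell(w)}{n+1}-1\Big).
$$
\end{proposition}

\begin{proof}
For $C_a$ the function $\Delta$ is
\begin{equation}\label{Da}
\Delta_a(u,u')=\begin{cases}-a^2/u^2,&a<u<u',\\ 1,&u<a<u',\\ -(1-a)^2/(1-u')^2,&u<u'<a.\end{cases}
\end{equation}
Indeed, in the first case we compare $V=\max(Z,a/u)$ with $V'=\max(Z',a/u')$, where $a/u'<a/u$. Ties have probability zero, and $V'>V$ if and only if $Z'>\max(Z,a/u)$. This event has probability $(1-a^2/u^2)/2$. In the second case $V<a<V'$. The third case follows from the first by the symmetry noted above. Consequently,
$$
\int_0^1\Delta_a(u,u')\,da=-\frac u3+(u'-u)-\frac{1-u'}3=\frac{4(u'-u)-1}{3}.
$$
It remains to use (\ref{mean}) and $EU_{(i)}=i/(n+1)$.
\end{proof}

The law $C_a$ has a singular part, so we smooth it. Let $\xi$ be standard normal and independent of $(U,V)$. For $\varepsilon>0$ the vector $(U,V+\varepsilon\xi)$ is absolutely continuous. It is also associated, because a single variable is associated, a union of independent associated families is associated, and non-decreasing functions of associated variables are associated (Esary et al., 1967). A sample from $C_a$ has no ties almost surely, so the smoothed sample has the same ranks for all small $\varepsilon$. Hence $E_{C_a}S_w$ is a limit of values $E_FS_w$ with $F\in\mathcal A$. Proposition~\ref{p3} now gives, for every weighting,
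\begin{equation}\label{inf}
\inf_{F\in\mathcal A}E_FS_w\le\frac13\Big(\frac{4\ell(w)}{n+1}-1\Big).
\end{equation}
By (\ref{parts}) with $p_i=i-(n+1)/2$, and by (\ref{cov}),
$$
\ell(w)^2\le\frac{n(n^2-1)}{12}\sum_id_i(w)^2<\frac{(n+1)^2}{4}\,n\Var_0(S_w).
$$
Together with (\ref{inf}), this proves (\ref{neg}).

Let $w^*$ be the weights of $r_n^*$. Exactly $n-1-i+j$ indices lie outside $[j,i]$, so
$$
r_n^*=\binom n3^{-1}\sum_{j<m<i}\frac{s_{jm}+s_{mi}}2 .
$$
This is the proportion of increasing triples in the sample minus the proportion of decreasing triples. In particular, $w^*$ is a weighting. Conditioning on the middle point of a triple, we get
$$
Er_n^*=6E[F\bar F-(H-F)(G-F)]=6E[F-HG]=r,
$$
where all functions are evaluated at $(X,Y)$. Thus $w^*$ respects $\mathcal Q$. Since $\sum_{m=1}^{n-1}m(n-m)(n-1-m)=2\binom{n+1}4$, we have $\ell(w^*)=(n+1)/4$.

By (\ref{parts})--(\ref{cov}), every weighting $w$ satisfies
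$$
\Cov_0(S_w,r_n^*)=\frac13\sum_{j<i}w_{ji}\big(w^*_{ji}+d_i(w^*)-d_j(w^*)\big)=\frac{n-1+(n-3)\ell(w)}{n(n-1)(n-2)}.
$$
Taking $w=w^*$ shows that $\Var_0(r_n^*)$ is the value stated in the theorem. It also follows that
$$
\Var_0(S_w)=\Var_0(r_n^*)+\Var_0(S_{w-w^*})+\frac{2(n-3)}{n(n-1)(n-2)}\Big(\ell(w)-\frac{n+1}4\Big).
$$
If $w$ respects $\mathcal A$, and in particular if it respects $\mathcal Q$, the last term is non-negative by (\ref{inf}). By (\ref{cov}), the middle term is positive unless $w=w^*$. \qed

\subsection*{Proof of Theorem~\ref{t2}}
{\it Lower bound.} Modify (\ref{V}) by putting $V=aZ$ when $U<a$. Then
$$
P(V\le v\mid U\le u)=\begin{cases}v\min(1/a,1/u),&v\le a,\\ \min\{1,\max(a/u,v)\},&v>a,\end{cases}
$$
which is non-increasing in $u$. This property survives the addition of $\varepsilon\xi$ to $V$, since the new conditional probabilities are mixtures of the old ones. As above, a weighting $w$ that respects $\mathcal L$ therefore has $ES_w\ge0$ for each of these laws.

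The corresponding function $\tilde\Delta_a$ is given by (\ref{Da}) with $0$ in the third line. Hence
$$
\int_0^1\tilde\Delta_a(u,u')\,\frac{2\,da}a=2\ln u'-2\ln u-1.
$$
The same integral of $|\tilde\Delta_a|$ equals $2\ln(u'/u)+1$, so Fubini's theorem applies in (\ref{mean}). We obtain
$$
\sum_{j<i}w_{ji}(p_i-p_j)\ge1,\qquad p_i=2E(1+\ln U_{(i)}).
$$
By Jensen's inequality, $\sum_ip_i^2\le4nE(1+\ln U)^2=4n$. Now (\ref{dual}) with $q=0$ gives $\Var_0(S_w)\ge1/(12n)$.

{\it Upper bound.} Let $k=\lfloor\sqrt n\rfloor$ and $N=n-k-1$. Independently of the sample, draw three indices in turn:
\begin{itemize}
\item $I$ uniformly from $\{k+2,\ldots,n\}$;
\item $L$ uniformly from $\{1,\ldots,I-1\}$;
\item $J$ uniformly from the $k$ largest elements of $\{1,\ldots,I-1\}\setminus\{L\}$.
\end{itemize}
Averaging $(s_{LJ}+s_{JI})/2$ over this draw gives $S_w$ with
$$
2w_{ji}=P(J=j,I=i)+P(L=j,J=i)-P(J=j,L=i)\qquad(j<i).
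$$

We first show that $E_FS_w\ge0$ for $F\in\mathcal L$. Condition on $I=i$ and $U_{(i)}=u$. The $i-1$ observations with smaller $U$-values, listed in random order, are independent and have the law of $(U,Y)$ given $U\le u$. They are also independent of $Y_{[i]}$. We may take $L$ to be the index of the first of them, and then $Y_{[J]}$ is selected using only the other $i-2$. So $Y_{[L]}$, $Y_{[J]}$ and $Y_{[I]}$ are conditionally independent. Differentiating the non-increasing function $u\mapsto P(U\le u,Y\le y)/u$ gives, for almost every $u$,
$$
P(Y\le y\mid U=u)\le P(Y\le y\mid U\le u),
$$
first for all rational $y$ and then for all $y$ by right continuity. Thus $Y_{[I]}$ is conditionally stochastically larger than $Y_{[L]}$. Therefore $Es_{JI}\ge Es_{JL}=-Es_{LJ}$, as required.

Next, $\sum_{j<i}w_{ji}=P(L<J)$. The event $L>J$ forces $L\ge I-k$, so
$$
P(L>J)\le\frac1N\sum_{i=k+2}^n\frac k{i-1}\to0.
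$$
Hence, for large $n$, dividing $w$ by $P(L<J)=1-o(1)$ gives a weighting that respects $\mathcal L$. It remains to show that $n\Var_0(S_w)\to1/12$.

Clearly $P(J=j,I=i)\le1/(Nk)$. A given value of $(L,J)$ is compatible with at most $k+1$ values of $I$, and each triple of indices has probability at most $1/(N(k+1)k)$. So each value of $(L,J)$ also has probability at most $1/(Nk)$. Thus $|w_{ji}|\le1/(Nk)$ and $\sum_{j<i}|w_{ji}|\le1$, which gives
$$
\sum_{j<i}w_{ji}^2\le\frac1{Nk}=o(1/n).
$$
In $d_m(w)$ the contributions of $J$ cancel, and
$$
2Nd_m(w)=N\big(P(I=m)-P(L=m)\big)={\bf 1}\{m\ge k+2\}-\sum_{i=\max(m+1,k+2)}^n\frac1{i-1}.
$$
For $m=\lceil nu\rceil$, $0<u<1$, this tends to $1+\ln u$ and is at most $2+\ln(1/u)$ in absolute value. By dominated convergence,
$$
n\sum_md_m(w)^2\to\frac14\int_0^1(1+\ln u)^2du=\frac14.
$$
Formula (\ref{cov}) completes the proof. \qed

\subsection*{Proof of Theorem~\ref{t3}}
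The inequality $v_n(\mathcal T_2)\le v_n(\mathcal R)$ holds because $\mathcal T_2\subset\mathcal R$. The upper bound for $v_n(\mathcal R)$ follows from Theorem~\ref{t4}(a), which is proved independently below.

{\it Lower bound for $\mathcal T_2$.} Fix $\delta>0$ and $a\in(-\delta,1)$. Let $U$ be uniform on $(0,1)$. Given $U$, let $Y$ be uniform on $(0,2)$ if $U<a$, on $(0,3)$ if $a\le U<a+\delta$, and on $(1,3)$ if $U\ge a+\delta$. Both endpoints are non-decreasing in $U$, so this law belongs to $\mathcal T_2$.

Here $\Delta$ equals $0$ within one regime, $1/3$ between adjacent regimes, and $3/4$ between the first and the third. So, for almost all $u<u'$,
$$
\Delta(u,u')=\tfrac13{\bf 1}\{u<a<u'\}+\tfrac13{\bf 1}\{u<a+\delta<u'\}+\tfrac1{12}{\bf 1}\{u<a<u'-\delta\}.
$$
Writing $x=u'-u$ and $z_+=\max(z,0)$, we get
$$
1+\frac{12}\delta\int_{-\delta}^1\Delta(u,u')\,da=1+\frac{8x+(x-\delta)_+}{\delta}=\frac{9x}\delta+\Big(1-\frac x\delta\Big)_+ .
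$$
By (\ref{mean}), a weighting that respects $\mathcal T_2$ satisfies the hypothesis of (\ref{dual}) with
$$
p_i=\frac9\delta\Big(\frac i{n+1}-\frac12\Big),\qquad q_{ji}=E\Big(1-\frac{U_{(i)}-U_{(j)}}\delta\Big)_+ .
$$
We have $\sum_ip_i^2\le27n/(4\delta^2)$. By Jensen's inequality,
$$
\sum_{j<i}q_{ji}^2\le\binom n2E\Big(1-\frac{|U-U'|}\delta\Big)_+^2\le\frac{n^2\delta}3 .
$$
For $\delta=3n^{-1/3}$ the two bounds add up to $\frac74n^{5/3}$. Then (\ref{dual}) gives $v_n(\mathcal T_2)\ge\frac4{21}n^{-5/3}$.

{\it The class $\mathcal T_3$.} The array $w^\circ_{ji}=(n+1-2(i-j))/\binom{n+1}3$ is a weighting. By (\ref{lin}),
$$
w^\circ_{ji}+d_i(w^\circ)-d_j(w^\circ)=\frac{6}{n(n-1)}.
$$
Hence $\Cov_0(S_w,S_{w^\circ})=2/(n(n-1))$ for every weighting $w$, and
$$
\Var_0(S_w)=\frac2{n(n-1)}+\Var_0(S_{w-w^\circ}).
$$
So $w^\circ$ is the unique minimizer among all weightings. To see that it respects $\mathcal T_3$, write
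$$
\binom{n+1}3S_{w^\circ}=\sum_{j<i}s_{ji}+\sum_{j<m<i}(s_{jm}+s_{mi}-s_{ji}).
$$
The first sum has a non-negative mean because $\mathcal T_3\subset\mathcal R$. The term $s_{jm}+s_{mi}-s_{ji}$ is the sign of the permutation that orders $Y_{[j]},Y_{[m]},Y_{[i]}$; such sums go back to Daniels (1950), see also Fisher and Lee (1982). Given the corresponding $X$-values $x_1<x_2<x_3$, its mean is
$$
\int_{y_1<y_2<y_3}\det[f(y_b\mid x_a)]_{a,b=1}^3\,dy_1dy_2dy_3\ge0,
$$
where $f(y\mid x)$ is the conditional density. This is the analogue, for order three, of the representation of $\tau$ in Nelsen (1992). \qed

\subsection*{Proof of Theorem~\ref{t4}}
In each part we find numbers $p_i$, an array $q\ge0$ of the permitted type, and a sequence $K_n$ with two properties. First, every permitted weighting satisfies the hypothesis of (\ref{dual}). Second,
\begin{equation}\label{K}
\sum_ip_i^2+\sum_{j<i}q_{ji}^2\ \sim\ \sum_id_i(q)^2+\sum_{j<i}q_{ji}^2\ \sim\ \sum_{j<i}q_{ji}\ \sim\ K_n .
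\end{equation}
Then (\ref{dual}) gives the lower bound $(1+o(1))/(3K_n)$. By (\ref{cov}), the weighting proportional to $q$ attains it asymptotically.

(a) Let $\varphi(x)=\frac34(1-x^2)_+$. This parabolic density is familiar from the extremal problems of Hodges and Lehmann (1956) and Epanechnikov (1969). It satisfies $\int x^2\varphi=1/5$ and $\int\varphi^2=3/5$. Define $x_i$ by $\int_{-1}^{x_i}\varphi=(i-\frac12)/n$, and put
$$
b=(n/2)^{1/3},\qquad p_i=bx_i,\qquad q_{ji}=(1-p_i+p_j)_+ .
$$
Since $p_i-p_j+q_{ji}\ge1$, the first property holds. Also $\sum_ip_i^2\sim nb^2/5=\frac25b^5$.

For a function $\psi$ of bounded variation, $\sum_j\psi(x_j)$ differs from $n\int\psi\varphi$ by at most the total variation of $\psi$. So for $m=1,2$, uniformly in $i$,
$$
\sum_{j=1}^{i-1}q_{ji}^m=n\int_0^{1/b}(1-by)^m\varphi(x_i-y)\,dy+O(1)=\frac{n\varphi(x_i)}{(m+1)b}+O(b).
$$
Summing over $i$ gives $\sum_{j<i}q_{ji}\sim\frac65b^5$ and $\sum_{j<i}q_{ji}^2\sim\frac45b^5$. In the same way,
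$$
d_i(q)=n\int_0^{1/b}(1-by)\big(\varphi(x_i-y)-\varphi(x_i+y)\big)dy+O(1).
$$
The difference under the integral is at most $3y$ in absolute value, and it equals $3x_iy$ when $|x_i|\le1-1/b$. Therefore $|d_i(q)|\le b+O(1)$ for all $i$, and $d_i(q)=p_i+O(1)$ for all but $o(n)$ indices. Hence $\sum_id_i(q)^2\sim\frac25b^5$, and (\ref{K}) holds with $K_n=\frac65(n/2)^{5/3}$.

(b) Put $\gamma=\sqrt{2/n}$, $\theta=1-\gamma$, and
$$
p_i=\frac{n\gamma}{2(1-\theta^n)}\,(\theta^{n-i}-\theta^{i-1}),\qquad q_{ji}=\theta^{i-j}.
$$
For $1\le m<n$, summing the geometric series gives
$$
\sum_{j=1}^{n-m}(p_{j+m}-p_j)=\frac{n(1-\theta^m)(1-\theta^{n-m})}{1-\theta^n}\ge(n-m)(1-\theta^m),
$$
because $(1-\theta^k)/k$ decreases in $k$. So the average of $p_i-p_j+q_{ji}$ over the pairs with $i-j=m$ is at least $1$, and the first property holds. Further,
$$
d_i(q)=\frac\theta\gamma\,(\theta^{n-i}-\theta^{i-1})=\theta(1-\theta^n)p_i .
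$$
Finally, $\sum_ip_i^2\sim\gamma^{-3}$, $\sum_{j<i}q_{ji}^2\sim n/(2\gamma)=\gamma^{-3}$ and $\sum_{j<i}q_{ji}\sim n/\gamma=2\gamma^{-3}$. Thus (\ref{K}) holds with $K_n=2\gamma^{-3}=n^{3/2}/\sqrt2$. \qed

\medskip
The last proposition was used in Example~2.3.

\begin{proposition}\label{p4}
For the Farlie--Gumbel--Morgenstern copula $F_t$, $|t|\le1$, and any real array $w$, we have $\Var_{F_t}(S_w)\ge(1-|t|)^2\Var_0(S_w)$.
\end{proposition}

\begin{proof}
It suffices to bound the conditional variance given the $X$-sample. The concomitants are then independent, with distribution functions $y+t(1-2X_{(i)})y(1-y)$ and densities at least $1-|t|$ on $(0,1)$. The conditional variance is the sum of the variances of the Hoeffding components of orders one and two.

The component that depends on $Y_{[i]}=y$ has the form $2d_i(w)y+c_iy(1-y)+c_i'$. Under the uniform law $y$ and $y(1-y)$ are uncorrelated. A variance is the smallest mean square distance to a constant, so this component has variance at least $(1-|t|)d_i(w)^2/3$.

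The variance of the component of the pair $j<i$ is $w_{ji}^2$ times the smallest mean square distance from $s_{ji}$ to a function $\alpha(Y_{[j]})+\beta(Y_{[i]})$. Under the uniform law this distance is $1/3$, so here it is at least $(1-|t|)^2/3$. Summing and using (\ref{cov}) gives the result.
\end{proof}

\section*{References}
{\small
\begin{description}
\item Bergsma, W., Dassios, A. (2026).\ Bergsma--Dassios sign covariance with ties: a nonnegative decomposition and sharp bounds, arXiv:2609.06529.

\item Bhattacharya, P.K. (1974).\ Convergence of sample paths of normalized sums of induced order statistics, {\it Ann. Statist.}, {\bf 2}, 1034--1039.

\item Daniels, H.E. (1950).\ Rank correlation and population models, {\it J. Roy. Statist. Soc. B}, {\bf 12}, 171--191.

\item Durbin, J., Stuart, A. (1951).\ Inversions and rank correlation coefficients, {\it J. Roy. Statist. Soc. B}, {\bf 13}, 303--309.

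\item Epanechnikov, V.A. (1969).\ Non-parametric estimation of a multivariate probability density, {\it Theory Probab. Appl.}, {\bf 14}, 153--158.

\item Esary, J.D., Proschan, F. (1972).\ Relationships among some concepts of bivariate dependence, {\it Ann. Math. Statist.}, {\bf 43}, 651--655.

\item Esary, J.D., Proschan, F., Walkup, D.W. (1967).\ Association of random variables, with applications, {\it Ann. Math. Statist.}, {\bf 38}, 1466--1474.

\item Fisher, N.I., Lee, A.J. (1982).\ Nonparametric measures of angular-angular association, {\it Biometrika}, {\bf 69}, 315--321.

\item Hodges, J.L., Lehmann, E.L. (1956).\ The efficiency of some nonparametric competitors of the $t$-test, {\it Ann. Math. Statist.}, {\bf 27}, 324--335.

\item Hoeffding, W. (1948).\ A class of statistics with asymptotically normal distribution, {\it Ann. Math. Statist.}, {\bf 19}, 293--325.

\item Karlin, S. (1968).\ {\it Total Positivity}, Vol.~I, Stanford University Press.

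\item Koike, T., Hofert, M. (2020).\ Comparison of correlation-based measures of concordance in terms of asymptotic variance, arXiv:2006.13975.

\item Last, G., Penrose, M. (2017).\ {\it Lectures on the Poisson Process}, Cambridge University Press.

\item Lehmann, E.L. (1966).\ Some concepts of dependence, {\it Ann. Math. Statist.}, {\bf 37}, 1137--1153.

\item Nelsen, R.B. (1992).\ On measures of association as measures of positive dependence, {\it Statist. Probab. Lett.}, {\bf 14}, 269--274.

\item Shieh, G.S. (1998).\ A weighted Kendall's tau statistic, {\it Statist. Probab. Lett.}, {\bf 39}, 17--24.

\item Sievers, G.L. (1978).\ Weighted rank statistics for simple linear regression, {\it J. Amer. Statist. Assoc.}, {\bf 73}, 628--631.

\item Stepanov, A. (2025a).\ Comparison of correlation coefficients, {\it Sankhya A}, {\bf 87}, 191--218.

\item Stepanov, A. (2025b).\ On rank correlation coefficients, arXiv preprint, June 2025.
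\end{description}
}

\end{document}
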